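\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Mat}[1]{\mathcal{M}_{#1}}
\newcommand{\Sym}[1]{\mathcal{S}_{#1}}
\newcommand{\Skw}[1]{\mathcal{K}_{#1}}
\newcommand{\Ksq}[1]{\mathcal{K}^{\rm sq}_{#1}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Zc}{\mathcal{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Tp}{^{\mathsf T}}
\newcommand{\nF}[1]{\lVert #1\rVert_F}
\newcommand{\nS}[1]{\lVert #1\rVert_2}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{Tr}

\title{The exact cost of continuity in approximating a matrix by the square of a skew-symmetric matrix, with application to angular velocity estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

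\begin{document}
\maketitle

\begin{abstract}
The square of a real skew-symmetric matrix that is nearest to a given $n\times n$ matrix in the Frobenius norm is known in closed form, but for $n\ge3$ it depends discontinuously on the input. We determine how much accuracy must be given up to remove the discontinuities. On some input, every continuous method has an error at least $\gamma_n$ times the best possible, where $\gamma_n=1/\sin(\pi/n)$ for even $n$ and $\gamma_n=1/\sin(\pi/(2n))$ for odd $n$. An explicit map attains this factor. Its Lipschitz constant is also $\gamma_n$, the least of any retraction onto the set of such squares. We find the sharp threshold for inputs that depend on a given number of parameters, and we show that the loss remains linear in $n$ if one takes the best of a fixed number of continuous methods. For $n=3$ the map gives an estimate of a rigid body's angular velocity, up to sign, whose worst-case error is the least possible for any estimator that uses one noisy value of the squared angular velocity matrix.
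\end{abstract}

\section{Introduction}

A measured matrix seldom has exactly the structure that theory predicts, and the usual remedy is to replace it by a nearest structured matrix~\cite{Higham,NP}. When the structured matrices form a closed convex set, this replacement is nonexpansive in the Frobenius norm. Otherwise it can jump under an arbitrarily small change of the data.

Let $\Mat n$ be the space of real $n\times n$ matrices, let $\Skw n$ be its subspace of skew-symmetric matrices, and put
\[
\Ksq n=\{K^2 : K\in\Skw n\},\qquad \delta(A)=\min_{U\in\Ksq n}\nF{A-U}.
\]
Wan, Grossman-Ponemon and Kesari~\cite{WGK} gave an explicit minimizer $U^\star(A)$ for every $n$. The case $n=3$ had been considered in~\cite{Cardou}. For $n\ge3$ the set $\Ksq n$ is not convex, and $U^\star$ has jumps (see Example~2 in \S\ref{sec:examples}). We ask how far this defect can be repaired:
\begin{equation}
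\text{minimize $c$ over continuous } F:\Mat n\to\Ksq n \text{ such that } \nF{A-F(A)}\le c\,\delta(A)\text{ for all }A.
\tag{$\mathbb{Q}$}\label{p:Q}
\end{equation}
The map $F$ need not use eigenvectors, respect changes of basis, or be computable.

Our main result, Theorem~\ref{thm:main}, solves Problem~\ref{p:Q}. The minimum is
\begin{equation}
\gamma_n=\frac1{\sin\theta_n},\qquad\text{where}\quad
\theta_n=\begin{cases}\pi/n,& n\text{ even},\\ \pi/(2n),& n\text{ odd}.\end{cases}
\label{eq:gamma}
\end{equation}
Thus $\gamma_3=2$, $\gamma_4=\sqrt2$, $\gamma_5=1+\sqrt5$ and $\gamma_6=2$. For large $n$ the loss is about $n/\pi$ in even dimensions and twice that in odd dimensions. The minimum is attained by a map $G$ that, like $U^\star$, costs one spectral decomposition. The same number $\gamma_n$ is the least Lipschitz constant of a retraction onto $\Ksq n$, and the least factor by which a continuous estimator of an element of $\Ksq n$ amplifies noise in the worst case. The map $G$ is optimal in these senses too.

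Several lines of earlier work bear on this question. Kainen, K\r{u}rkov\'a and Vogt~\cite{KKV} and Tsar'kov~\cite{Tsarkov} studied which sets admit continuous approximations that are arbitrarily close to best. That theory explains why factors near $1$ are out of reach here, but it does not give the optimal factor or its growth. The closest construction is due to Balan and Zou~\cite[Lemma~3.4]{BZ}. They retract the symmetric matrices onto the positive semidefinite matrices of rank at most one by multiplying the leading eigenprojection by the first eigenvalue gap, and they prove a Lipschitz bound. For $n=3$ our map is theirs followed by a linear isomorphism. The algebraic geometry of the squaring map on $\Skw n$ is treated in~\cite{FRS}. We know of no earlier lower bound for Problem~\ref{p:Q} that grows with $n$.

Our lower bound forces many pairs of eigenvalues of $F(A)$ to collide at a single input. For one pair, the mechanism is the sign-change test of Longuet-Higgins~\cite{LH}. For many pairs we use the degree-two cohomology classes of eigenvalue crossings, which appear in the work of Agrachev and Lerario~\cite{AL}, together with the cup product argument for coverings that Smale~\cite{Smale} applied to algorithms. The value of $\gamma_n$ comes from the discrete Wirtinger inequality~\cite{FTT}.

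We describe the motivating application next. The results are stated in \S\ref{sec:main} and proved in \S\ref{sec:proofs}, with the proofs of four lemmas deferred to Appendix~\ref{sec:app}. An algorithm and examples are given in \S\ref{sec:alg}, angular velocity is treated in \S\ref{sec:application}, and \S\ref{sec:conclusion} contains closing remarks.

\subsection{Motivating application}

Accelerometers fixed to a rigid body determine the square $W^2$ of its angular velocity matrix $W\in\Skw3$. In practice they deliver $W^2+E$, where $E$ is a symmetric error. The $\sqrt{\rm AO}$-algorithm~\cite{WFK,WGK} replaces this matrix by its best approximant in $\Ksq3$ and takes a skew-symmetric square root. Of the two roots, it selects the one nearer to the preceding estimate. This rule relies on the approximant changing little between samples. At a jump of $U^\star$, however, the estimated axis can turn through a right angle, and then the two roots are equally near.

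Replacing $U^\star$ by $G$ removes the jumps, and it also improves the worst-case accuracy of the angular velocity. For the root $\widehat W$ of $U^\star(W^2+E)$ that is nearer to $W$, the bound $\nF{W-\widehat W}^4\le32\nF E^2$ is announced in~\cite[\S6]{WGK}. Theorem~\ref{thm:omega} shows that $G$ achieves the constant $8$, that no function of $W^2+E$ achieves less, and that $U^\star$ cannot achieve less than $49/2$.

\section{Preliminaries and main results}\label{sec:main}

\subsection{Definitions and notation}

\paragraph{Vectors and gaps:}
For $x\in\R^n$ we write $|x|$ for the Euclidean norm, and $x_-$ and $x_+$ for the vectors with entries $\min(x_p,0)$ and $\max(x_p,0)$. The all-ones vector is $\one$. The \emph{gaps} of $x$ are $g_j(x)=x_j-x_{j+1}$ for $1\le j\le n-1$, and $x$ is \emph{ordered} if they are all non-negative.

\paragraph{Symmetric matrices:}
The space of real symmetric matrices is $\Sym n$. For $B\in\Sym n$ we let $\lambda(B)$ be the ordered vector of eigenvalues, and $g_j(B)=g_j(\lambda(B))$. The spectral norm is $\nS\cdot$. We will use Weyl's inequality $|\lambda_p(B)-\lambda_p(B')|\le\nS{B-B'}$. Every $A\in\Mat n$ can be written as
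\begin{equation}
A=B+C,\qquad C\in\Skw n,\qquad B=N\diag(\lambda)N\Tp,
\label{eq:decomp}
\end{equation}
with $N$ orthogonal and $\lambda$ ordered.

\paragraph{Free and tied indices:}
An index $j\in\{1,\dots,n-1\}$, or the corresponding gap, is \emph{free} if $n-j$ is even and \emph{tied} otherwise. There are $m=\lfloor(n-1)/2\rfloor$ free indices, namely $j_i=n-2(m+1-i)$ for $1\le i\le m$. Define
\begin{align*}
\Rc_n&=\{x\in\R^n:\ g_j(x)=0\text{ for all tied $j$, and $x_1=0$ if $n$ is odd}\},\\
\Zc_n&=\{x\in\R^n:\ g_j(x)=0\text{ for all free $j$, and $\langle x,\one\rangle=0$ if $n$ is even}\}.
\end{align*}
Let $P$ be the orthogonal projection onto $\Rc_n$, with $n$ inferred from the vector to which it is applied. It averages $x_j$ and $x_{j+1}$ for each tied $j$, and it sets $x_1$ to zero if $n$ is odd. If $x\in\Rc_n$, then $x_\pm\in\Rc_n$.

\paragraph{The best approximant:}
We use two results of~\cite{WGK}. First,
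\begin{equation}
\Ksq n=\{U\in\Sym n:\ \lambda(U)\in\Rc_n\text{ and }\lambda_1(U)\le0\}.
\label{eq:char}
\end{equation}
Second, with the notation~\eqref{eq:decomp}, the matrix $U^\star(A)=N\diag((P\lambda)_-)N\Tp$ is a best approximant of $A$. Hence
\begin{equation}
\delta(A)^2=\nF C^2+|\lambda-P\lambda|^2+|(P\lambda)_+|^2 .
\label{eq:delta}
\end{equation}

\subsection{Optimal continuous approximation}

The best approximant closes each tied gap by averaging, which widens the neighboring free gaps. If a free gap was zero, this splits a multiple eigenvalue along an arbitrary choice of eigenvectors. The following construction closes the tied gaps without widening any free gap.

\begin{definition}[Gap approximant]\label{def:G}
For $x\in\R^n$ let $Tx$ be the unique vector such that
\[
g_j(Tx)=\begin{cases}g_j(x),&j\text{ free},\\0,&j\text{ tied},\end{cases}
\qquad\text{and}\qquad
\begin{cases}\langle Tx,\one\rangle=\langle x,\one\rangle,&n\text{ even},\\ (Tx)_1=0,&n\text{ odd}.\end{cases}
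\]
With the notation~\eqref{eq:decomp}, the \emph{gap approximant} of $A$ is
\[
G(A)=N\diag\big((T\lambda)_-\big)N\Tp .
\]
\end{definition}

The map $T$ is linear and fixes $\Rc_n$ pointwise. Moreover, $Tx\in\Rc_n$ and $x-Tx\in\Zc_n$ for every $x$.

\begin{theorem}\label{thm:main}
Let $n\ge3$, let $F:\Mat n\to\Ksq n$ be continuous, and let $\eps>0$.
\begin{itemize}
\item[(a)] There is $A\in\Sym n$ with $\delta(A)=\eps$ and $\nF{A-F(A)}\ge\gamma_n\eps$.
\item[(b)] There are $U\in\Ksq n$ and $E\in\Sym n$ with $\nF E=\eps$ and $\nF{F(U+E)-U}\ge\gamma_n\eps$.
\item[(c)] The gap approximant does not depend on the choice of $N$. It maps $\Mat n$ to $\Ksq n$, fixes $\Ksq n$ pointwise, and satisfies, for all $A,A'\in\Mat n$,
\[
\nF{A-G(A)}\le\gamma_n\,\delta(A),\qquad \nF{G(A)-G(A')}\le\gamma_n\nF{A-A'}.
\]
\end{itemize}
\end{theorem}

Part (c) shows that (a) and (b) are sharp, and (b) shows that no retraction has a smaller Lipschitz constant than $G$. By contrast, the discontinuous map $U^\star$ satisfies $\nF{U^\star(U+E)-U}\le2\nF E$ in every dimension, by the triangle inequality. Since $\eps$ is arbitrary, allowing an additive constant in Problem~\ref{p:Q} would not lower its minimum.

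One might hope to do better by asking for continuity only along a family of inputs with few parameters. The next theorem gives the exact gain. In it, \eqref{eq:gamma} is also used to define $\gamma_1=\gamma_2=1$.

\begin{theorem}\label{thm:param}
Let $n\ge3$ and $d\ge1$, and put $\ell=\min(m,\lfloor d/2\rfloor)$ and $n'=n-2(m-\ell)$. Consider the numbers $c$ such that every continuous $A:[0,1]^d\to\Mat n$ admits a continuous $U:[0,1]^d\to\Ksq n$ with
\[
\nF{A(t)-U(t)}\le c\,\delta(A(t))\quad\text{for all }t.
\]
Their infimum is $\gamma_{n'}$.
\end{theorem}

The full loss $\gamma_n$ therefore appears with $2m\le n-1$ parameters, and not with fewer. Another possibility is to run several continuous methods and keep the best output.

\begin{theorem}\label{thm:several}
Let $n\ge3$, and let $F_1,\dots,F_r:\Mat n\to\Ksq n$ be continuous. There is $A\in\Sym n\setminus\Ksq n$ such that
\[
\min_{1\le a\le r}\nF{A-F_a(A)}\ \ge\ \frac{n}{\sqrt{12\,r^3}}\ \delta(A).
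\]
\end{theorem}

For fixed $r$ the optimal factor is thus still of order $n$. Finally, on symmetric inputs the same map $G$ is optimal in the spectral norm. Put $\delta_2(A)=\min_{U\in\Ksq n}\nS{A-U}$.

\begin{theorem}\label{thm:spectral}
Let $n\ge3$, and let $\kappa_n=n/2$ for even $n$ and $\kappa_n=n$ for odd $n$. Then $\nS{B-G(B)}\le\kappa_n\delta_2(B)$ for all $B\in\Sym n$. For every continuous $F:\Sym n\to\Ksq n$ there is $B\in\Sym n\setminus\Ksq n$ with $\nS{B-F(B)}\ge\kappa_n\delta_2(B)$.
\end{theorem}

\section{Proofs}\label{sec:proofs}

\subsection{Supporting results}

We need four lemmas, which are proved in Appendix~\ref{sec:app}. The first three are linear algebra, and the fourth contains the topological obstruction.

\begin{lemma}\label{lem:gaps}
Let $N,N'$ be orthogonal. There are numbers $c_{jk}\ge0$, depending only on $N$ and $N'$, such that for all $x,x'\in\R^n$
\[
\nF{N\diag(x)N\Tp-N'\diag(x'){N'}\Tp}^2=|x-x'|^2+2\sum_{j,k=1}^{n-1}c_{jk}\,g_j(x)\,g_k(x').
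\]
\end{lemma}

For ordered vectors this gives the Hoffman--Wielandt inequality
\begin{equation}
\nF{B-B'}\ge|\lambda(B)-\lambda(B')|,\qquad B,B'\in\Sym n.
\label{eq:HW}
\end{equation}

\begin{lemma}\label{lem:angle}
Let $n\ge1$.
\begin{itemize}
\item[(i)] Every $z\in\Zc_n$ satisfies $|z|\le\gamma_n|z-Pz|$. Equality holds for some non-zero ordered $z^*\in\Zc_n$ whose entries lie in $[-1,1]$ and, when $n$ is odd, are non-positive.
\item[(ii)] Every $x\in\R^n$ satisfies $|x-Tx|\le\gamma_n|x-Px|$ and $|Tx|\le\gamma_n|x|$.
\end{itemize}
\end{lemma}

\begin{lemma}\label{lem:clip}
Let $A$ be as in~\eqref{eq:decomp}, let $c\ge1$, and let $\nu\in\Rc_n$ satisfy $|\lambda-\nu|\le c\,|\lambda-P\lambda|$. Then
\[
\nF{A-N\diag(\nu_-)N\Tp}\le c\,\delta(A).
\]
\end{lemma}

To state the last lemma we construct a family in $\Ksq n$. Let $1\le\ell\le m$ and $w\in\mathbb C^\ell$, and choose angles $\phi_i$ with $w_i=|w_i|e^{2\mathrm i\phi_i}$. Let $N_w$ be the orthogonal matrix that rotates the coordinate plane $(j_i,j_i+1)$ through $\phi_i$ for each $i\le\ell$ and fixes the other coordinate vectors. These planes are mutually orthogonal. Let $Q_i$ be the orthogonal projection onto the span of the first $j_i$ columns of $N_w$, which is
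\begin{equation}
\operatorname{span}\{e_1,\dots,e_{j_i-1},\ \cos\phi_i\,e_{j_i}+\sin\phi_i\,e_{j_i+1}\}.
\label{eq:span}
\end{equation}
Define
\[
V(w)=-\sum_{i=1}^\ell|w_i|\,(I-Q_i)=N_w\diag(v)N_w\Tp,\qquad v_p=-\sum_{i\le\ell:\ j_i<p}|w_i|.
\]
For $w_i\ne0$ the projection $Q_i$ is a continuous function of $w_i$ alone, so $V$ is well defined and continuous on $\mathbb C^\ell$. The vector $v=v(w)$ is ordered, is non-positive and lies in $\Rc_n$. Also $g_{j_i}(V(w))=|w_i|$. We write $\Delta_\rho=\{w\in\mathbb C^\ell:\max_i|w_i|\le\rho\}$.

\begin{lemma}[Simultaneous crossings]\label{lem:cross}
Let $\rho>0$. For each $i\le\ell$, let $\Omega_i$ be a relatively open subset of $\Delta_\rho$, and let $U_i:\Omega_i\to\Sym n$ be continuous with $\nS{U_i(w)-V(w)}\le\rho/4$ on $\Omega_i$. Then there is a point $w\in\Delta_\rho$ such that $g_{j_i}(U_i(w))=0$ for every $i$ with $w\in\Omega_i$.
\end{lemma}

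Except in the proof of Theorem~\ref{thm:several}, we take all $\Omega_i$ equal to $\Delta_\rho$ and all $U_i$ equal to one map.

Our hard inputs are translates of $V$. Suppose that $z\in\R^n$ is ordered and non-positive, and that $g_{j_i}(z)=0$ for $i\le\ell$. Then $\diag(z)$ commutes with $N_w$, so
\[
A_z(w):=\diag(z)+V(w)=N_w\diag(z+v)N_w\Tp .
\]
The vector $z+v$ is ordered, and $P(z+v)=Pz+v$ is non-positive. Hence, by~\eqref{eq:delta},
\begin{equation}
\lambda(A_z(w))=z+v,\qquad \delta(A_z(w))=|z-Pz|\qquad\text{for all }w.
\label{eq:family}
\end{equation}
We will also use the following fact about ordered vectors $x,u$ of equal length and a real number $c$:
\begin{equation}
|x+u-c\one|\ge|x|\quad\text{if $\langle x,\one\rangle=0$, or if $c=0$ and $x,u$ are non-positive.}
\label{eq:acute}
\end{equation}
Indeed, $\langle x,u-c\one\rangle\ge0$ in both cases. In the first case this is Chebyshev's sum inequality.

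\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proofmain}

\begin{proof}
The set $\Ksq n$ is a cone, and $F$ may be replaced by $A\mapsto F(sA)/s$ for any $s>0$. It therefore suffices to prove each of (a) and (b) for one value of $\eps$ that is independent of $F$.
\begin{enumerate}
\item We prove a more general form of (a), which is also needed for Theorem~\ref{thm:param}. Let $1\le\ell\le m$ and $n'=n-2(m-\ell)$, so that $j_1,\dots,j_\ell$ are the free indices in dimension $n'$. Take $z^*\in\Zc_{n'}$ from Lemma~\ref{lem:angle}. Put $\sigma=2$ if $n$ is even and $\sigma=0$ if $n$ is odd. Extend $z^*-\sigma\one$ to $z\in\R^n$ by repeating its last entry. The added entries form equal pairs, so~\eqref{eq:family} gives
\begin{equation}
\delta(A_z(w))=|z^*-Pz^*|=|z^*|/\gamma_{n'}.
\label{eq:deltastar}
\end{equation}

\item Let $\rho=4(|z^*|+|z|)$. We claim that for every continuous $U:\Delta_\rho\to\Ksq n$,
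\begin{equation}
\nF{A_z(w)-U(w)}\ge|z^*|\quad\text{for some }w\in\Delta_\rho .
\label{eq:claim}
\end{equation}
If not, then $\nS{U(w)-V(w)}\le|z^*|+|z|=\rho/4$ on $\Delta_\rho$. Lemma~\ref{lem:cross} gives a point $w$ at which the gaps $j_1,\dots,j_\ell$ of $U(w)$ vanish. Its tied gaps vanish by~\eqref{eq:char}. Hence its first $n'$ eigenvalues have a common value $c$, and $c=0$ if $n$ is odd. Let $v'$ consist of the first $n'$ entries of $v(w)$. By \eqref{eq:HW}, \eqref{eq:family} and \eqref{eq:acute},
\[
\nF{A_z(w)-U(w)}\ge|z^*+v'-(c+\sigma)\one|\ge|z^*|,
\]
a contradiction. Part (a) follows from \eqref{eq:deltastar} and \eqref{eq:claim} with $\ell=m$ and $U=F\circ A_z$.

\item For (b), keep $\ell=m$ and put $y=Pz^*/\cos^2\theta_n$. Since $|Pz^*|=|z^*|\cos\theta_n$, we have $|z^*|=|y|\cos\theta_n$ and $\langle y,z^*\rangle=|z^*|^2$. Thus $|y-z^*|=|y|\sin\theta_n$. The vector $y\in\Rc_n$ is ordered. For odd $n$ it is non-positive. For even $n$ its entries have sum zero, and they are at most $2$ because $\theta_n\le\pi/4$. Therefore
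\[
U_w:=N_w\diag(y-\sigma\one+v)N_w\Tp\in\Ksq n,\qquad \nF{A_z(w)-U_w}=|y|/\gamma_n .
\]
We do not need $U_w$ to be continuous in $w$.

Suppose that $\nF{F(A_z(w))-U_w}<|y|$ for all $w$. Then Lemma~\ref{lem:cross} applies to $F\circ A_z$ with $\rho=4(|y|+|y-\sigma\one|)$. As in Step~2, it gives a point where $F(A_z(w))=cI$, with $c=0$ for odd $n$. At this point, \eqref{eq:acute} gives
\[
\nF{F(A_z(w))-U_w}=|y+v-(c+\sigma)\one|\ge|y|,
\]
a contradiction. So (b) holds with $U=U_w$ and $E=A_z(w)-U_w$ for some $w$.

\item For (c), decompose $A$ and $A'$ as in~\eqref{eq:decomp}, and put $H=N\diag(T\lambda)N\Tp$ and $H'=N'\diag(T\lambda'){N'}\Tp$. We have $0\le g_j(T\lambda)\le g_j(\lambda)$, and likewise for $\lambda'$. Lemmas~\ref{lem:gaps} and~\ref{lem:angle}(ii) give
\[
\nF{H-H'}^2\le\gamma_n^2|\lambda-\lambda'|^2+2\sum_{j,k}c_{jk}\,g_j(\lambda)g_k(\lambda')
\le\gamma_n^2\nF{B-B'}^2\le\gamma_n^2\nF{A-A'}^2 .
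\]
Taking $A=A'$ shows that $H$ does not depend on $N$. The matrix $G(A)$ is the nearest negative semidefinite matrix to $H$~\cite{Higham}, and projection onto a closed convex set is nonexpansive. Hence $G$ is well defined and $\gamma_n$-Lipschitz.

\item The vector $(T\lambda)_-$ is ordered, is non-positive and lies in $\Rc_n$, so $G(A)\in\Ksq n$. If $A\in\Ksq n$, then $(T\lambda)_-=\lambda$ and $G(A)=A$. Finally, Lemma~\ref{lem:angle}(ii) and Lemma~\ref{lem:clip} with $\nu=T\lambda$ give $\nF{A-G(A)}\le\gamma_n\delta(A)$.\qedhere
\end{enumerate}
\end{proof}

\subsection{Proof of Theorem~\ref{thm:param}}

\begin{proof}
The lower bound is trivial if $\ell=0$. If $\ell\ge1$, identify the convex body $\Delta_\rho$ with $[0,1]^{2\ell}$ by a homeomorphism, and let $A_z$ be constant in the other $d-2\ell$ parameters. The lower bound then follows from \eqref{eq:deltastar} and \eqref{eq:claim}.

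If $\ell=m$, the upper bound is given by $U=G\circ A$. Assume from now on that $\ell=\lfloor d/2\rfloor$. Fix $c>\gamma_{n'}$, and define $\eta>0$ by $\eta+(1+\eta)\gamma_{n'}=c$. Extend $A$ continuously to $\R^d$, and let $\Omega$ be the open set on which $\delta(A(t))>0$.
\begin{enumerate}
\item The symmetric matrices whose distinct eigenvalues have multiplicities $b_1,\dots,b_s$, in this order, form a smooth submanifold of $\Sym n$ of dimension $s+\binom n2-\sum_a\binom{b_a}2$. Its codimension is
\[
n-s+\sum_a\binom{b_a}2\ge2(n-s),
\]
and $n-s$ is the number of vanishing gaps. So the matrices with more than $\ell$ vanishing gaps form a finite union of submanifolds of codimension at least $2\ell+2>d$. Smooth maps $\Omega\to\Sym n$ that are transverse to these submanifolds miss them, and such maps are dense among continuous maps in the strong topology~\cite[Chs.~2 and~3]{Hirsch}. Hence there is a continuous $A':\Omega\to\Mat n$ such that $\nF{A'(t)-A(t)}<\eta\,\delta(A(t))$ and the symmetric part $B'(t)$ of $A'(t)$ always has at most $\ell$ vanishing gaps.

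\item Fix $t_0\in\Omega$ and let $\lambda=\lambda(B'(t_0))$. Divide $1,\dots,n$ into consecutive blocks by cutting after each free index $j$ with $g_j(\lambda)>0$. If $n$ is odd, the first block has odd length $b\le2\ell+1$. Every other block, and every block when $n$ is even, has even length $b\le2\ell+2$. Since $n'=2\ell+2$ for even $n$ and $n'=2\ell+1$ for odd $n$, we have $\gamma_b\le\gamma_{n'}$ in all cases.

Define $\nu\in\Rc_n$ to be zero on the odd block and to equal the mean of $\lambda$ on each even block. On a block of length $b$, the vector $\lambda-\nu$ lies in $\Zc_b$, and $P$ acts as the orthogonal projection onto $\Rc_b$. Applying Lemma~\ref{lem:angle}(i) to each block gives $|\lambda-\nu|\le\gamma_{n'}|\lambda-P\lambda|$. The vector $\mu=\nu_-$ is ordered, is non-positive and lies in $\Rc_n$. Moreover, $g_j(\mu)>0$ only if $g_j(\lambda)>0$.

\item For each $t\in\Omega$ choose an orthogonal $N(t)$ that diagonalizes $B'(t)$ with ordered eigenvalues. Let $\Pi_j(t)$ be the orthogonal projection onto the span of its first $j$ columns, and put
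\[
U_{t_0}(t)=N(t)\diag(\mu)N(t)\Tp=\mu_nI+\sum_jg_j(\mu)\Pi_j(t).
\]
The spectral projection $\Pi_j(t)$ is continuous wherever $g_j(B'(t))>0$. Hence $U_{t_0}$ is continuous near $t_0$. By Lemma~\ref{lem:clip} and the bound $\delta(A')\le(1+\eta)\delta(A)$, the inequality
\[
\nF{A(t)-U_{t_0}(t)}<c\,\delta(A(t))
\]
holds at $t_0$, and therefore on a neighborhood of $t_0$.

\item Combine the maps $U_{t_0}$ by a locally finite partition of unity on $\Omega$ subordinate to these neighborhoods. The result is continuous and has the form $U(t)=N(t)\diag(\mu(t))N(t)\Tp$, where $\mu(t)$ is a convex combination of ordered non-positive vectors in $\Rc_n$. Thus $U(t)\in\Ksq n$, and $\nF{A(t)-U(t)}\le c\,\delta(A(t))$ by convexity of the norm. Set $U=A$ outside $\Omega$. The last inequality shows that $U$ is continuous at the boundary of $\Omega$.\qedhere
\end{enumerate}
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:several} and~\ref{thm:spectral}}

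Both lower bounds use the family $A_z$ with
\begin{equation}
z=\begin{cases}-(0,2,2,4,4,\dots,n-2,n-2,n),&n\text{ even},\\ -(1,1,3,3,\dots,n-2,n-2,n),&n\text{ odd}.\end{cases}
\label{eq:ladder}
\end{equation}
All free gaps of $z$ vanish, and every entry of $z-Pz$ is $\pm1$. Hence $\delta(A_z(w))=\sqrt n$ and $0<\delta_2(A_z(w))\le1$.

\begin{proof}[Proof of Theorem~\ref{thm:several}]
Let $h=\lfloor m/r\rfloor+1$ and $\beta=\sqrt{2h^3/3}$. Since $h\ge(m+1)/r\ge n/(2r)$, we have $\beta/\sqrt n\ge n/\sqrt{12r^3}$. It suffices to find $w$ with $\nF{A_z(w)-F_a(A_z(w))}\ge\beta$ for all $a$. If $h=1$, then $\beta<\sqrt n$ and $w=0$ will do. Let $h\ge2$, take $\ell=r(h-1)\le m$, and suppose that there is no such $w$.
\begin{enumerate}
\item Let $\rho=4(\beta+|z|)$, and divide $1,\dots,\ell$ into $r$ consecutive groups of size $h-1$. For $i$ in the $a$-th group put
\[
U_i=F_a\circ A_z,\qquad \Omega_i=\{w\in\Delta_\rho:\nF{A_z(w)-U_i(w)}<\beta\}.
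\]
These sets cover $\Delta_\rho$. Let $w$ be the point given by Lemma~\ref{lem:cross}, and choose a group $a$ whose sets contain $w$. The matrix $U=F_a(A_z(w))$ satisfies $\nF{A_z(w)-U}<\beta$, and it has $h-1$ consecutive vanishing free gaps $j,j+2,\dots,j+2h-4$.

\item If $j\ge2$, the $2h$ eigenvalues of $U$ with indices $j-1,\dots,j+2h-2$ coincide. On these indices, $z$ differs by a constant from
\[
x=(h,\ h-2,h-2,\ \dots,\ 2-h,2-h,\ -h),
\]
whose entries have sum zero. By \eqref{eq:HW} and \eqref{eq:acute}, $\nF{A_z(w)-U}^2\ge|x|^2=2h(h^2+2)/3>\beta^2$.

\item If $j=1$, then $n$ is odd and the first $2h-1$ eigenvalues of $U$ are zero. Since $z$ and $v$ are non-positive, \eqref{eq:HW} gives
\[
\nF{A_z(w)-U}^2\ge1^2+3^2+\dots+(2h-1)^2=h(4h^2-1)/3>\beta^2.
\]
Both cases contradict Step~1.\qedhere
\end{enumerate}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:spectral}]
\leavevmode
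\begin{enumerate}
\item Take $\ell=m$ and $z$ as in~\eqref{eq:ladder}, and suppose that $\nS{A_z(w)-F(A_z(w))}<\kappa_n$ for all $w$. Lemma~\ref{lem:cross} with $\rho=4(\kappa_n+n)$ gives a point where $F(A_z(w))=cI$, with $c=0$ for odd $n$. For even $n$, the extreme entries of $z+v$ differ by at least $n$. For odd $n$, its last entry is at most $-n$. In either case $\nS{A_z(w)-cI}\ge\kappa_n$, a contradiction. This proves the lower bound.

\item Let $\lambda=\lambda(B)$, $e=\delta_2(B)$ and $x=\lambda-T\lambda$. By \eqref{eq:char} and Weyl's inequality, the tied gaps of $\lambda$ are at most $2e$ and $\lambda_1\le e$. For odd $n$ we also have $\lambda_1\ge-e$. The vector $x$ has the same tied gaps as $\lambda$, and its free gaps vanish, so it is ordered. If $n$ is odd, then $x_1=\lambda_1\le e$ and $x_n\ge-e-(n-1)e$. If $n$ is even, then $\langle x,\one\rangle=0$, and so
\[
x_1=\sum_{j\text{ odd}}\frac{n-j}n\,g_j(\lambda)\le\frac{ne}2,\qquad -x_n=\sum_{j\text{ odd}}\frac jn\,g_j(\lambda)\le\frac{ne}2 .
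\]
Thus $|x_p|\le\kappa_ne$ for every $p$. For real $s,t$ we have $|s-\min(t,0)|\le\max(|s-t|,s)$. Taking $s=\lambda_p$ and $t=(T\lambda)_p$ gives $\nS{B-G(B)}\le\kappa_ne$.\qedhere
\end{enumerate}
\end{proof}

\section{Algorithm and examples}\label{sec:alg}

\subsection{Algorithm}

Given $A\in\Mat n$, the following steps compute $G(A)$.
\begin{enumerate}
\item Compute $(A+A\Tp)/2=N\diag(\lambda)N\Tp$ with $N$ orthogonal and $\lambda$ ordered.
\item Set $\nu_1=0$. For $j=1,\dots,n-1$, set $\nu_{j+1}=\nu_j-(\lambda_j-\lambda_{j+1})$ if $n-j$ is even, and $\nu_{j+1}=\nu_j$ otherwise.
\item If $n$ is even, add $\frac1n\sum_p(\lambda_p-\nu_p)$ to every entry of $\nu$, and then replace the positive entries by zero.
\item Return $N\diag(\nu)N\Tp$.
\end{enumerate}

\subsection{Basic examples}\label{sec:examples}

\paragraph{Example 1}
The first example of~\cite{WGK} has $\lambda=(2,-4,-6)$, so $T\lambda=(0,-6,-6)$. The input and its gap approximant are
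\[
A=\begin{pmatrix}-1&4&2\\2&-1&3\\-2&-3&-6\end{pmatrix},\qquad
G(A)=\begin{pmatrix}-3&3&0\\3&-3&0\\0&0&-6\end{pmatrix}.
\]
The error is $6$, compared with $\delta(A)=\sqrt{34}\approx5.83$.

\paragraph{Example 2}
Let $A_t=\diag(-1+t,-1-t,-2)$ with $|t|<1$. Then
\[
\lim_{t\downarrow0}U^\star(A_t)=-\tfrac32\diag(0,1,1),\qquad \lim_{t\uparrow0}U^\star(A_t)=-\tfrac32\diag(1,0,1).
\]
The kernel, which is the estimated rotation axis, jumps through a right angle. The gap approximant equals $-2|t|\diag(0,1,1)$ for $t\ge0$ and $-2|t|\diag(1,0,1)$ for $t\le0$, so it changes axis by passing through zero. At $t=0$ its error is $\sqrt6=2\,\delta(A_0)$, which attains the factor $\gamma_3$.

\section{An application in estimating angular velocity}\label{sec:application}

For $\omega\in\R^3$ let $[\omega]\in\Skw3$ be the matrix of $u\mapsto\omega\times u$. Then $[\omega]^2=\omega\omega\Tp-|\omega|^2I$ and $\nF{[\omega]}^2=2|\omega|^2$. Let $B\in\Sym3$ have ordered eigenvalues $\lambda_1,\lambda_2,\lambda_3$ and orthonormal eigenvectors $q_1,q_2,q_3$. Definition~\ref{def:G} gives $G(B)=-(\lambda_1-\lambda_2)(I-q_1q_1\Tp)$. Its skew-symmetric square roots are $\pm[\widehat\omega]$, where
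\begin{equation}
\widehat\omega=\sqrt{\lambda_1-\lambda_2}\ q_1 .
\label{eq:omegahat}
\end{equation}
The best approximant gives the same axis, with squared speed $\max(0,-(\lambda_2+\lambda_3)/2)$. Since $W^2$ does not determine the sign of $W$, we measure errors up to sign.

\begin{theorem}\label{thm:omega}
\leavevmode
\begin{itemize}
\item[(a)] Let $W\in\Skw3$ and $E\in\Sym3$, and let $\widehat W$ be a skew-symmetric square root of $G(W^2+E)$. Then
\[
\min_\pm\nF{W\pm\widehat W}^4\le8\nF E^2 .
\]
\item[(b)] Let $\Psi:\Sym3\to\Skw3$ be any map, continuous or not, and let $\eps>0$. There are $W\in\Skw3$ and $E\in\Sym3$ with $\nF E=\eps$ and
\[
\min_\pm\nF{W\pm\Psi(W^2+E)}^4\ge8\eps^2 .
\]
If $\Psi(B)^2=U^\star(B)$ for all $B$, this holds with $49/2$ in place of $8$.
\end{itemize}
\end{theorem}

\begin{proof}
\leavevmode
\begin{enumerate}
\item For (a), write $W=[\omega]$ and apply~\eqref{eq:omegahat} to $B=W^2+E$. Choose the sign of $q_1$ so that $\omega=xq_1+yu$, where $x,y\ge0$ and $u$ is a unit vector orthogonal to $q_1$. Put $a=|\widehat\omega|$ and $f=\omega-\widehat\omega$, so that $|f|^2=(x-a)^2+y^2$. Since $B=\lambda_2I+\widehat\omega\widehat\omega\Tp-(\lambda_2-\lambda_3)q_3q_3\Tp$, the matrix $E$ differs by a multiple of $I$ from
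\[
M=\widehat\omega\widehat\omega\Tp-\omega\omega\Tp-(\lambda_2-\lambda_3)q_3q_3\Tp .
\]

\item We find two Rayleigh quotients of $M$ that differ by at least $|f|^2$. If $x\le a$, the quotient at $q_1$ is $a^2-x^2\ge(a-x)^2$, and the quotient at $u$ is at most $-y^2$. If $x>a$, the quotient at a non-zero vector orthogonal to $\omega$ and $q_3$ is non-negative, and the quotient at $f$ is at most
\[
\frac{\langle\widehat\omega,f\rangle^2-\langle\omega,f\rangle^2}{|f|^2}=a^2-x^2-y^2\le-|f|^2 .
\]
Hence $|f|^2\le\lambda_1(E)-\lambda_3(E)\le\sqrt2\nF E$. Part (a) follows because $\nF{[f]}^4=4|f|^4$.

\item For (b), let $t=\sqrt2\,\eps$ and $B=-t\diag(\frac12,\frac12,1)$, and write $\Psi(B)=[\psi]$. Choose $\omega$ orthogonal to both $e_3$ and $\psi$, with $|\omega|^2=t$, and let $W=[\omega]$. Then
\[
E=B-W^2=t\diag(\tfrac12,\tfrac12,0)-\omega\omega\Tp
\]
has eigenvalues $t/2,0,-t/2$, so $\nF E=\eps$. For both signs,
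\[
\nF{W\pm\Psi(B)}^4=4(t+|\psi|^2)^2\ge4t^2=8\eps^2.
\]
If $\Psi(B)^2=U^\star(B)$, then $|\psi|^2=3t/4$ and the left-hand side equals $49\eps^2/2$.\qedhere
\end{enumerate}
\end{proof}

In terms of vectors, the least worst-case error in $\pm\omega$ under noise $\nF E\le\eps$ is exactly $2^{1/4}\sqrt\eps$. The estimate~\eqref{eq:omegahat} attains it without knowledge of $\eps$.

\section{Concluding remarks}\label{sec:conclusion}

Best approximation by squares of skew-symmetric matrices can be made continuous at the cost of the factor $\gamma_n$, and at no smaller cost. We close with comments on the scope of the results.
\begin{enumerate}
\item Memory does not remove the obstruction. Suppose that the output of a filter at a given time depends continuously on the whole data record. Its restriction to constant records is then a continuous map to which Theorem~\ref{thm:main} applies. Theorem~\ref{thm:param} with $d=1$ says that each individual record can be followed with a factor arbitrarily close to $1$. Such choices cannot be made continuously in the record.

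\item Theorem~\ref{thm:several} also covers methods that are given by continuous formulas on $r$ closed sets covering $\Mat n$. Each formula extends to all of $\Mat n$ by Tietze's theorem followed by $G$. A factor independent of $n$ therefore requires $r$ to be at least of order $n^{2/3}$. We do not know whether this dependence on $r$ is sharp.

\item For non-symmetric inputs in the spectral norm, we have $\nS C\le\delta_2(A)$ and $\delta_2(B)\le\delta_2(A)$ in~\eqref{eq:decomp}. By Theorem~\ref{thm:spectral}, the optimal continuous factor on all of $\Mat n$ thus lies between $\kappa_n$ and $\kappa_n+1$. We have not determined its exact value.

\item Theorem~\ref{thm:omega} concerns worst-case noise in one symmetric data matrix. It does not compare $G$ and $U^\star$ under a statistical noise model, and its lower bound does not cover estimators that also use angular acceleration or earlier samples.
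\end{enumerate}

\appendix
\section{Proofs of supporting results}\label{sec:app}

\subsection{Proof of Lemma~\ref{lem:gaps}}

\begin{proof}
Let $\Pi_j$ and $\Pi'_j$ be the orthogonal projections onto the spans of the first $j$ columns of $N$ and $N'$. For $1\le j,k\le n$ put $c_{jk}=\min(j,k)-\tr(\Pi_j\Pi'_k)$. The trace of a product of two orthogonal projections is at most the rank of either, so $c_{jk}\ge0$. Also $c_{jk}=0$ if $j=n$ or $k=n$.

With the convention $g_n(x)=x_n$, the two matrices in the lemma are $X=\sum_{j=1}^ng_j(x)\Pi_j$ and $X'=\sum_{k=1}^ng_k(x')\Pi'_k$. Similarly, $\langle x,x'\rangle=\sum_{j,k=1}^n\min(j,k)\,g_j(x)g_k(x')$. Since $\nF X=|x|$ and $\nF{X'}=|x'|$, we obtain
\[
\nF{X-X'}^2-|x-x'|^2=2\langle x,x'\rangle-2\tr(XX')=2\sum_{j,k=1}^{n-1}c_{jk}\,g_j(x)g_k(x').\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:angle}}

\begin{proof}
\leavevmode
\begin{enumerate}
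\item Let $n=2k$. An element of $\Zc_n$ has the form $z=(x_0,x_1,x_1,\dots,x_{k-1},x_{k-1},x_k)$. Extend $x$ to $\mathbb Z/n\mathbb Z$ by $x_{-i}=x_i$. With sums taken over this cycle,
\[
\sum x_i=0,\qquad\sum x_i^2=|z|^2,\qquad\sum(x_{i+1}-x_i)^2=4|z-Pz|^2 .
\]
The discrete Fourier basis diagonalizes the last quadratic form. Its eigenvalues are $4\sin^2(\pi q/n)$ for $0\le q<n$, where $q=0$ corresponds to the constants. Hence $|z-Pz|\ge|z|\sin(\pi/n)$. Equality holds for $x_i=\cos(2\pi i/n)$, and the corresponding vector $z^*$ is ordered.

\item Let $n$ be odd, and write $\bar z=(-z_n,\dots,-z_1,z_1,\dots,z_n)\in\R^{2n}$ for $z\in\R^n$. Then $z\in\Zc_n$ if and only if $\bar z\in\Zc_{2n}$. Also $P\bar z=\overline{Pz}$, because the middle pair $(-z_1,z_1)$ is averaged to zero. Step~1 in dimension $2n$ gives $|z-Pz|\ge|z|\sin(\pi/(2n))$. The extremal vector of Step~1 in dimension $2n$ is ordered and changes sign under reversal. It therefore equals $\overline{z^*}$ for an ordered non-positive $z^*\in\Zc_n$. This proves (i).

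\item For (ii), put $u=Tx\in\Rc_n$ and $z=x-u\in\Zc_n$. Then $z-Pz=x-Px$, so the first inequality follows from (i). Part (i) also gives $|Pz|\le|z|\cos\theta_n$. Since $\langle u,z\rangle=\langle u,Pz\rangle$,
\[
|x|^2\ge|u|^2-2|u||z|\cos\theta_n+|z|^2\ge|u|^2\sin^2\theta_n .\qedhere
\]
\end{enumerate}
\end{proof}

\subsection{Proof of Lemma~\ref{lem:clip}}

\begin{proof}
For real $s,t$ we have $(s-\min(t,0))^2\le(s-t)^2+\max(s,0)^2$. This is clear if $t\le0$ or $s\ge0$, and in the remaining case $|s|\le t-s$. Put $p=P\lambda$. Since $\lambda-p$ is orthogonal to $\Rc_n$, which contains $p$, $\nu$ and $\nu_-$,
\[
|\lambda-\nu_-|^2=|\lambda-p|^2+|p-\nu_-|^2\le|\lambda-p|^2+|p-\nu|^2+|p_+|^2=|\lambda-\nu|^2+|p_+|^2 .
\]
Add $\nF C^2$ to both sides, and use the hypothesis together with~\eqref{eq:delta}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:cross}}

We use singular cohomology with coefficients in $\mathbb Z/2\mathbb Z$. The relative cup product
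\[
H^p(X,Y)\times H^q(X,Y')\to H^{p+q}(X,Y\cup Y')
\]
is defined when $Y,Y'$ are both open or are both subcomplexes of a CW complex, and it is natural~\cite[\S3.2]{Hatcher}.

\begin{proof}
Write $\Delta=\Delta_\rho=D^\ell$, where $D$ is the closed disc of radius $\rho$, and let $\pi_i:\Delta\to D$ be the $i$-th projection. Define
\[
X_i=\{w\in\Omega_i:g_{j_i}(U_i(w))>0\},\qquad Y_i=\{w\in\Delta:|w_i|>\rho/2\},\qquad \Phi_i=\pi_i^{-1}(\partial D).
\]
The sets $X_i$, $Y_i$ and $O_i=X_i\cup Y_i$ are open in $\Delta$, and $\Phi_i\subset Y_i$. A point outside all the $X_i$ satisfies the conclusion of the lemma. It therefore suffices to show that the $O_i$ do not cover $\Delta$.
\begin{enumerate}
\item Over the open set $\mathcal G_i=\{B\in\Sym n:g_{j_i}(B)>0\}$, the invariant subspaces belonging to the $j_i$ largest eigenvalues form a real vector bundle. Let $\alpha_i\in H^1(\mathcal G_i)$ be its first Stiefel--Whitney class, which detects the loops along which the orientation of the subspace is reversed. The map $U_i$ sends $X_i$ into $\mathcal G_i$, and $V$ sends $Y_i$ into $\mathcal G_i$.

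\item For $w\in X_i\cap Y_i$ and $0\le s\le1$, Weyl's inequality gives
\[
g_{j_i}\big((1-s)V(w)+sU_i(w)\big)\ge|w_i|-\rho/2>0 .
\]
So $U_i$ and $V$ are homotopic as maps $X_i\cap Y_i\to\mathcal G_i$, and the classes $U_i^*\alpha_i$ and $V^*\alpha_i$ agree on $X_i\cap Y_i$. By the Mayer--Vietoris sequence, some $a_i\in H^1(O_i)$ restricts to $V^*\alpha_i$ on $Y_i$.

\item For $w\in\Phi_i$, the invariant subspace of $V(w)$ in Step~1 is~\eqref{eq:span}. It depends only on $w_i$. As $w_i$ goes once around $\partial D$, the angle $\phi_i$ increases by $\pi$, so exactly one of the spanning vectors changes sign. Hence $a_i$ restricts on $\Phi_i$ to the pullback under $\pi_i$ of the generator of $H^1(\partial D)$.

\item Let $b_i\in H^2(\Delta,O_i)$ be the image of $a_i$ under the connecting homomorphism. The connecting homomorphism of $(D,\partial D)$ sends the generator of $H^1(\partial D)$ to the generator $u$ of $H^2(D,\partial D)$. By naturality and Step~3, $b_i$ restricts to $\pi_i^*u\in H^2(\Delta,\Phi_i)$. The sets $\Phi_i$ are subcomplexes of $\Delta$ with union $\partial\Delta$. It follows that
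\[
b_1\smile\dots\smile b_\ell\in H^{2\ell}(\Delta,\,O_1\cup\dots\cup O_\ell)
\]
restricts to the cross product $u\times\dots\times u\in H^{2\ell}(\Delta,\partial\Delta)$, which is non-zero by the K\"unneth formula. Since $H^{2\ell}(\Delta,\Delta)=0$, the $O_i$ do not cover $\Delta$.\qedhere
\end{enumerate}
\end{proof}

\end{document}
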